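# Gluing Local Feature Maps: Convex Moment Functions and a Quartic Banach Space That Contains Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

The fourth-order classifier of Der and Lee needs only one property of its moment function: the associated quartic form must be convex. We prove that, on a graph of bounded degree and large girth, such a function can be built from local data alone. Every consistent family of $L^4$ feature maps, each defined on one ball and carrying a little independent noise, is the exact restriction of a single convex moment function under which distant points are orthogonal. In particular, a kernel need only be uniformly positive definite on balls. The corresponding statement in order two is false. As a consequence, there is a Banach space whose norm is the fourth root of a polynomial and which coarsely contains a sequence of expanders. Its unit sphere does not embed uniformly in Hilbert space. Convex moment functions also attain margin $1-\epsilon$ on problems where no kernel attains margin $\epsilon$.

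## 1 Introduction

A kernel is admissible only if all of its Gram matrices are positive semi-definite. This demand is global, while the knowledge from which kernels are designed is usually local: one knows which points are neighbours, and how similar neighbours should be. A local prescription can be valid on every neighbourhood and still fit into no Hilbert space. Expander graphs of large girth are the extreme case (cf. [4]). Their small balls are trees, which carry positive definite kernels of arbitrarily slow decay [8]. Yet a map of the whole graph into Hilbert space that keeps neighbours close must send most vertices close to one point. One may respond by giving up positivity [15], but the norm is then lost.

Der and Lee [6] opened a different route. They showed that hard-margin classification remains a convex problem in every uniformly smooth and uniformly convex Banach space. In $L^p$, for even $p$, it can be carried out through a *moment function* of $p$ variables, with no access to the features. They asked what takes the place of Mercer's theorem for these functions. Later work on reproducing kernel Banach spaces [21] and tensor kernels [19] rests on globally defined feature maps. The classifier itself, however, does not need an $L^p$ feature map. It needs only a norm whose $p$-th power is a polynomial. Such norms were studied by Reznick [18], who showed that they need not come from $L^p$, and more recently in optimization [1].

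How far can a polynomial norm be from a Euclidean one? Expanders provide a demanding test. They do not embed coarsely in $L^p$ for finite $p$ [13], or in the complex interpolation spaces with a Hilbert endpoint, which include the Schatten classes of even index [16]. Some of them embed in no uniformly convex space [10, 14]. Whether *any* expanders embed in a uniformly convex space was a long-standing problem until Cheng and Wang [5] constructed a super-reflexive space containing expanders of large girth. Theirs is the closest earlier result to ours. Their norm is assembled from maxima over packings of the graph, followed by a renorming, and provides no moment function.

We show that expanders already appear for polynomial norms of degree four, the lowest degree after that of Hilbert space. This follows from a general gluing theorem. Suppose that each ball of radius $R$ in a graph of large girth has its own $L^4$ feature map, that these agree in law on overlaps, and that each contains some independent noise. Then one convex moment function reproduces all of them exactly. No global feature map into $L^4$ need exist, even approximately. For these data domains, this gives a purely local sufficient condition in answer to the question of Der and Lee.

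The proof multiplies the local moments by a *window*, a four-point function on trees that is close to one at short range, decays at long range, and is convex. From [5] we use the device of passing vectors toward the root of a tree through a nilpotent contraction and adding up the losses. Our estimate along paths is a change-of-root estimate of the kind found in [17] and [5]. The new step is to treat the resulting energy, as a function of the root, as a vector in a second Hilbert space. Its squared length is a quartic form that does not depend on any root. We prove that this form is convex when the nilpotent matrix is almost symmetric.

Section 2 gathers the facts we need about quartic norms. Section 3 states the gluing theorem, constructs the window, and transfers it from trees to graphs. Its last three subsections derive the local Mercer theorem, the embedding of expanders, and the separation of margins.

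## 2 Quartic Spaces

Let $V$ be a finite set, and let $e_v\in\mathbb R^V$ be the indicator of $v$. A symmetric function $M$ on $V^4$ is identified with the symmetric 4-linear form on $\mathbb R^V$ having these coefficients. We write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm. The brackets $\langle x,y\rangle$ are reserved for the semi-inner-product (s.i.p.) of a smooth space, that is, the derivative of $\frac12\|\cdot\|^2$ at $x$ in the direction $y$.

**Definition 1.** *A real Banach space is* quartic *if $\|x\|^4=M(x,x,x,x)$ for a symmetric 4-linear form $M$. A symmetric function $M$ on $V^4$ is a* convex moment function *if $M(a,a,h,h)\ge0$ for all $a,h\in\mathbb R^V$.*

The second derivative of $M(a,a,a,a)$ in the direction $h$ is $12M(a,a,h,h)$, so the condition says that this form is convex. If the form is also positive for $a\neq0$, its fourth root is the gauge of a symmetric convex body, and $\mathbb R^V$ becomes a quartic space. We do not require $M$ to consist of the moments of a measure. The following facts are classical (cf. [18]).

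**Lemma 1.** *In a quartic space,*

$$0\le M(x,x,y,y)\le\|x\|^2\|y\|^2,\qquad \Big\|\frac{x+y}2\Big\|^4+\Big\|\frac{x-y}2\Big\|^4\le\frac{\|x\|^4+\|y\|^4}2. \tag{1}$$

*The space is uniformly convex and uniformly smooth, and $\langle x,y\rangle=M(x,x,x,y)/\|x\|^2$ for $x\ne0$.*

*Proof.* Convexity of $\|\cdot\|^4$ gives $M(x,x,y,y)\ge0$. Apply the identity

$$\|x+y\|^4+\|x-y\|^4=2\|x\|^4+12M(x,x,y,y)+2\|y\|^4$$

to $(x+y)/2$ and $(x-y)/2$, and drop the middle term. This gives the last inequality in (1), and with it uniform convexity. Substituting the identity into that inequality gives $M(x,x,y,y)\le1$ for unit vectors. For $\|x\|=1$ it follows that $\frac12(\|x+y\|+\|x-y\|)\le(1+6\|y\|^2+\|y\|^4)^{1/4}$, which is uniform smoothness. The s.i.p. is found by differentiation. ∎

The theory of [6] therefore applies to every quartic space. For training points $v_i$ with labels $y_i=\pm1$, its program reads as follows.

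**Optimization for the Maximum-Margin Quartic Classifier**

$$\max_{\alpha}\ \sum_i\alpha_i-\frac14M(w,w,w,w),\qquad w=\sum_i\alpha_iy_ie_{v_i},\qquad\text{s.t. }\ \alpha_i\ge0,\ \ \sum_i\alpha_iy_i=0.$$

The program is convex, and the classifier is $v\mapsto\operatorname{sgn}(b+M(w,w,w,e_v))$ for a suitable offset $b$.

**Examples:**

1. A feature map $\Phi:V\to L^4$ gives the convex moment function $M=E[\Phi_{v_1}\Phi_{v_2}\Phi_{v_3}\Phi_{v_4}]$. It satisfies *Mercer's condition on pairs*: the matrix with rows $(v_1,v_2)$, columns $(v_3,v_4)$ and entries $M$ is positive semi-definite.

2. An $\ell^4$-sum of quartic spaces is quartic. Indeed, polarization bounds the forms of the summands by an absolute constant, so their sum converges by Hölder's inequality.

Let $d$ denote graph distance. A sequence of finite connected graphs, of bounded degree and with sizes tending to infinity, is a sequence of *expanders* if there is a constant $P$ such that

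$$\operatorname*{avg}_{u,v}|f(u)-f(v)|^2\le P\operatorname*{avg}_{u\sim v}|f(u)-f(v)|^2 \tag{2}$$

for every map $f$ from one of the graphs to a Hilbert space. The left average is over all pairs and the right one is over edges. There are expanders whose girth, the length of the shortest cycle, tends to infinity [11]. A sequence of graphs *embeds coarsely* in $\mathcal X$ if there are 1-Lipschitz maps $f_i$ from the graphs to $\mathcal X$ with $\|f_i(u)-f_i(v)\|\to\infty$ as $d(u,v)\to\infty$, uniformly in $i$.

Mercer's condition on pairs is the obvious candidate for admissibility in order four. It forces the same collapse on expanders as a kernel does.

**Proposition 1.** *Let a graph satisfy (2), and let $M$ define a quartic norm on $\mathbb R^V$ with $\|e_v\|=1$ for all $v$ and $\|e_u-e_v\|\le\epsilon$ on edges. If $M$ satisfies Mercer's condition on pairs, then $\operatorname{avg}_{u,v}\|e_u-e_v\|^4\le80P\epsilon^2$.*

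*Proof.* In the Hilbert space that $M$ defines on pairs, the squared distance from $(u,u)$ to $(v,v)$ is

$$2-2M(u,u,v,v)=M(e_u+e_v,e_u+e_v,e_u-e_v,e_u-e_v).$$

By (1) this is at most $4\epsilon^2$ on edges, so (2) gives $\operatorname{avg}_{u,v}M(u,u,v,v)\ge1-2P\epsilon^2$. The quadratic form $q(y)=\operatorname{avg}_uM(e_u,e_u,y,y)$ satisfies $0\le q(y)\le\|y\|^2$. Let $\bar x=\operatorname{avg}_ve_v$. Applying (2) to $q$, we get

$$\|\bar x\|^2\ge q(\bar x)=\operatorname{avg}_vq(e_v)-\tfrac12\operatorname{avg}_{u,v}q(e_u-e_v)\ge1-\tfrac52P\epsilon^2.$$

Convexity and (1) now give $1-5P\epsilon^2\le\|\bar x\|^4\le1-\frac1{16}\operatorname{avg}_{u,v}\|e_u-e_v\|^4$. ∎

We shall see that convexity alone forces no such collapse.

## 3 Moment Functions from Local Feature Maps

Let $G$ be a finite graph with vertex set $V$. Fix an integer $R\ge1$, and let $B(w)$ be the ball of radius $R$ about $w$.

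**Definition 2.** *A* local feature map *of radius $R$ and noise level $\delta\in(0,1]$ is a family of random vectors $\Phi^w=(\Phi^w_v)_{v\in B(w)}$, $w\in V$, each on its own probability space, with the following properties.*

1. *(Noise) $\Phi^w_v=\Psi^w_v+\delta\zeta_v$, where the $\zeta_v$ are standard Gaussians, independent of each other and of $\Psi^w$.*
2. *(Consistency) If $u\sim w$, the restrictions of $\Psi^u$ and $\Psi^w$ to $B(u)\cap B(w)$ have the same law.*
3. *(Normalization) $E(\Phi^w_v)^4\le1$.*

**Theorem 1.** *(Gluing Theorem). For all $\Delta$, $R$ and $\delta$ there are integers $g$ and $L$ with the following property. Let $G$ have degrees at most $\Delta$ and girth at least $g$, and let $(\Phi^w)$ be a local feature map of radius $R$ and noise level $\delta$. Then there is a quartic norm on $\mathbb R^V$ such that*

*i) $\|a\|^4=E\big(\sum_va_v\Phi^w_v\big)^4$ whenever $a$ is supported in $B(w)$;*

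*ii) $\langle a,h\rangle=0$ whenever the supports of $a$ and $h$ are at distance greater than $L$.*

The constants do not depend on the size of the graph. The proof occupies the next three subsections.

### 3.1 An Almost Symmetric Nilpotent Matrix

A symmetric nilpotent matrix is zero. In high dimension, however, a nilpotent matrix can be almost symmetric and have norm close to one. This is the familiar unboundedness of triangular truncation (cf. [9]), and we need it in the following form.

**Lemma 2.** *Let $0<r<1$ and $\kappa>0$. There are an integer $n$, a real $n\times n$ matrix $Z$ and a unit vector $\xi$ with*

$$Z^n=0,\qquad\|Z\|\le r,\qquad\|Z-Z^\top\|\le\kappa,\qquad|Z\xi-r\xi|\le\kappa.$$

*Proof.* Put $c=\kappa/\pi$, $s=1-e^{-r/c}$, and

$$f(z)=-c\log(1-sz)=c\sum_{k\ge1}s^kz^k/k.$$

The coefficients are positive and sum to $f(1)=r$. Let $J$ be the nilpotent shift on $\mathbb R^n$, and put $Z=f(J)$. Then $Z^n=0$ and $\|Z\|\le r$.

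The matrix $Z-Z^\top$ is a finite Toeplitz matrix with symbol $2i\operatorname{Im}f$. Since $1-sz$ has positive real part on the unit circle, this symbol is bounded by $c\pi=\kappa$.

Finally, for $\xi=n^{-1/2}(1,\dots,1)$ we have $|J^k\xi-\xi|\le\sqrt{k/n}$. Hence $|Z\xi-r\xi|\to0$ as $n\to\infty$. ∎

### 3.2 A Convex Window on Trees

For a quadruple $\mathbf v=(v_1,\dots,v_4)$ of vertices, let $\ell(\mathbf v)$ be its diameter. In a tree, the *hull* of $\mathbf v$ is the union of the paths joining its points. The hull has at most $3\ell(\mathbf v)$ edges. Products of vectors such as $a\Phi$ are taken coordinatewise. Put

$$N(a,h)=\sum_{d(u,v)\le2R}a_u^2h_v^2 .$$

**Proposition 2.** *Let $R\ge1$ and $0<\epsilon<1$. There are $\rho\in(0,1)$, an integer $n$, and for every finite tree $T$ a symmetric function $W$ on $T^4$, with the following properties. The value $W(\mathbf v)$ depends only on the hull of $\mathbf v$ with its four marked points. Moreover, writing $\ell=\ell(\mathbf v)$:*

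*a) If $\ell\le2R$, then $|W(\mathbf v)-1|\le\epsilon$.*

*b) Always $|W(\mathbf v)|\le1+3\ell$. If $\ell>4n$, then $|W(\mathbf v)|\le\rho^{\ell-4n}$. Also $W(\mathbf v)=0$ unless $\mathbf v$ splits into two pairs, each of diameter at most $2n$.*

*c) Let $\Phi=\Psi+\delta\zeta$, where $\Psi$ is a random vector in $\mathbb R^T$ with finite fourth moments and $\zeta$ is an independent standard Gaussian vector. Then for all $a,h\in\mathbb R^T$,*

$$E\,W(a\Phi,a\Phi,h\Phi,h\Phi)\ge\frac{\delta^4}{12}N(a,h).$$

*Proof.* Put $\eta=\epsilon/(8R)$, $r=1-\eta/2$ and $A=3/(1-\sqrt r)$. Choose $\rho\in[r,1)$ so close to one that $\sigma=1-\rho^2$ satisfies

$$16R\sigma\le\epsilon,\qquad16A^2\sigma\le(1-r)^2. \tag{3}$$

In particular $\rho^{2R}\ge1-R\sigma\ge\frac12$. Only now do we choose the matrix. Lemma 2, with $\kappa=\min\{\eta/2,\ \rho(1-\rho)\}$, gives

$$Z^n=0,\qquad\|Z\|\le r,\qquad\|Z-\rho Z^\top\|\le\sigma,\qquad|Z\xi-\xi|\le\eta. \tag{4}$$

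**Step 1: Definition of the window.** Choose a root $o$. Let $w^-$ be the parent of $w$, and let $T_w$ consist of $w$ and its descendants. For functions on $T$, put $\nabla F(w)=F(w)-\rho F(w^-)$ and

$$[F,F']=F(o)F'(o)+\frac1\sigma\sum_{w\ne o}\nabla F(w)\nabla F'(w). \tag{5}$$

This inner product does not depend on the root. Moving the root to a neighbour $o'$ affects only the terms

$$F(o)^2+\frac{(F(o')-\rho F(o))^2}\sigma=\frac{F(o)^2-2\rho F(o)F(o')+F(o')^2}\sigma$$

of $[F,F]$, and this expression is symmetric in $o$ and $o'$.

For vertices $u,v,w$, let $c$ be the point of the path $[u,v]$ nearest to $w$, and define

$$H^{uv}(w)=\rho^{d(w,c)}\,\big(Z^{d(u,c)}\xi\big)\cdot\big(Z^{d(v,c)}\xi\big).$$

Then $H^{uv}=H^{vu}$ and $|H^{uv}|\le1$. Since $Z^n=0$, the function $H^{uv}$ vanishes when $d(u,v)>2n$. The window is

$$W(\mathbf v)=\tfrac13\big([H^{v_1v_2},H^{v_3v_4}]+[H^{v_1v_3},H^{v_2v_4}]+[H^{v_1v_4},H^{v_2v_3}]\big).$$

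Directly from the definitions, for $w\ne o$,

$$\nabla H^{uv}(w)=\begin{cases}\sigma H^{uv}(w),&u,v\in T_w,\\ \big(Z^{d(u,w)}\xi\big)\cdot(Z-\rho Z^\top)Z^{d(v,w^-)}\xi,&u\in T_w,\ v\notin T_w,\\ 0,&u,v\notin T_w.\end{cases} \tag{6}$$

In every case $|\nabla H^{uv}(w)|\le\sigma$.

**Step 2: Proof of (a) and (b).** Consider one term $\Gamma=[H^{uv},H^{u'v'}]$, and take $o=u$. By (6), vertices outside the hull contribute nothing to (5), so $\Gamma$ depends only on the marked hull. Each edge of the hull contributes at most $\sigma$ in absolute value. Thus

$$|\Gamma-H^{uv}(o)H^{u'v'}(o)|\le3\ell\sigma,$$

and in particular $|\Gamma|\le1+3\ell$.

By (4), $|Z^j\xi-\xi|\le j\eta$. If $\ell\le2R$, each of $H^{uv}(o)$ and $H^{u'v'}(o)$ is therefore within $2R\eta+R\sigma$ of one. Hence $|\Gamma-1|\le4R\eta+8R\sigma\le\epsilon$, which proves (a).

If $\Gamma\ne0$, both paths $[u,v]$ and $[u',v']$ have length at most $2n$. If also $\ell>4n$, the paths are disjoint and at distance at least $\ell-4n$. Move the root to the point of $[u',v']$ nearest to $[u,v]$. Then no $T_w$ with $w\neq o$ meets both $\{u,v\}$ and $\{u',v'\}$, and the sum in (5) vanishes. So $|\Gamma|\le|H^{uv}(o)|\le\rho^{\ell-4n}$. This proves (b).

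**Step 3: Convexity.** Fix a root. Put $H_{a,h}=\sum_{u,v}a_uh_vH^{uv}$ and $H_a=H_{a,a}$. Then

$$3W(a,a,h,h)=[H_a,H_h]+2[H_{a,h},H_{a,h}]\ge[H_a,H_h]. \tag{7}$$

We split the right side into a positive main term and a small error. Define

$$\Omega_w(a)=\sum_{v\in T_w}a_vZ^{d(v,w)}\xi,\qquad\Theta_w(a)=\sum_{v\notin T_w}a_vZ^{d(v,w^-)}\xi,\qquad Y_w(a)=\sum_{u,v\in T_w}a_ua_vH^{uv}(w),$$

with $\Theta_o=0$. Then $H_a(o)=Y_o(a)$. By (6) and (4), for $w\ne o$,

$$\nabla H_a(w)=\sigma Y_w(a)+\beta_w(a),\qquad|\beta_w(a)|\le2\sigma|\Omega_w(a)||\Theta_w(a)|.$$

Let $\mu_o=1$ and $\mu_w=\sigma$ for $w\ne o$, and put $D(a,h)=\sum_w\mu_wY_w(a)Y_w(h)$. Then

$$[H_a,H_h]=D(a,h)+\sum_{w\ne o}\Big(Y_w(a)\beta_w(h)+\beta_w(a)Y_w(h)+\frac{\beta_w(a)\beta_w(h)}\sigma\Big). \tag{8}$$

*The main term.* A pair $u,v\in T_w$ has the same coefficient in $Y_w$ as in $|\Omega_w|^2$, unless both points lie in the subtree of one child of $w$. Summing over the children $c$, we get $Y_w-|\Omega_w|^2=\sum_c(\rho Y_c-|Z\Omega_c|^2)$. Induction from the leaves gives

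$$Y_w=|\Omega_w|^2+\sum_{v\in T_w\setminus\{w\}}\rho^{d(v,w)}\big(|\Omega_v|^2-\rho^{-1}|Z\Omega_v|^2\big).$$

For $\rho=1$ this is the form of the tree energy in [5]. Since $\rho^{-1}\|Z\|^2\le r$, we have

$$(1-r)\sum_{v\in T_w}\rho^{d(v,w)}|\Omega_v|^2\ \le\ Y_w\ \le\ \sum_{v\in T_w}\rho^{d(v,w)}|\Omega_v|^2. \tag{9}$$

In particular $Y_w$ is a positive semi-definite quadratic form. Summing a geometric series over the common ancestors of $v$ and $v'$ shows that

$$\sum_{w:\ v,v'\in T_w}\mu_w\,\rho^{d(v,w)+d(v',w)}=\rho^{d(v,v')}. \tag{10}$$

By (9) and (10),

$$D(a,h)\ge(1-r)^2S,\qquad\text{where}\quad S=\sum_{v,v'}\rho^{d(v,v')}|\Omega_v(a)|^2|\Omega_{v'}(h)|^2. \tag{11}$$

Note that $S$ is symmetric in $a$ and $h$.

*The error.* Let $v=w_0,w_1,\dots,w_k=o$ be the path from $v$ to the root. For a family of vectors $x=(x_w)$, put $\|x\|_{(v)}^2=\sum_j\rho^j|x_{w_j}|^2$. Split the complement of $T_{w_j}$ into its parts inside and outside $T_{w_{j+1}}$. This gives

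$$\Theta_{w_j}=\Omega_{w_{j+1}}-Z\Omega_{w_j}+Z\Theta_{w_{j+1}}\qquad(j<k).$$

Since $\Theta_o=0$ and $\rho\ge r\ge\frac12$, the triangle inequality yields

$$\|\Theta\|_{(v)}\le(\rho^{-1/2}+r)\|\Omega\|_{(v)}+r\rho^{-1/2}\|\Theta\|_{(v)}\le3\|\Omega\|_{(v)}+\sqrt r\,\|\Theta\|_{(v)}.$$

Hence $|\Theta_v|\le\|\Theta\|_{(v)}\le A\|\Omega\|_{(v)}$. Also $\sum_v|\Omega_v(a)|^2\|\Omega(h)\|_{(v)}^2\le S$, because the left side is part of the sum defining $S$. Using (9) and the Cauchy–Schwarz inequality,

$$\sum_{w\ne o}Y_w(a)|\beta_w(h)|\le2\sigma\sum_v|\Omega_v(a)|^2\,\|\Omega(h)\|_{(v)}\|\Theta(h)\|_{(v)}\le2\sigma AS.$$

The same bound holds with $a$ and $h$ exchanged. For the last term of (8), we pair each $\Omega$ with the $\Theta$ of the other vector:

$$\sum_{w\ne o}\frac{|\beta_w(a)\beta_w(h)|}\sigma\le2\sigma\sum_w\big(|\Omega_w(a)|^2|\Theta_w(h)|^2+|\Omega_w(h)|^2|\Theta_w(a)|^2\big)\le4\sigma A^2S.$$

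The total error in (8) is at most $8\sigma A^2S$. By (3) and (11), this is at most $\frac12D(a,h)$. With (7), we obtain

$$W(a,a,h,h)\ge\tfrac16D(a,h)\ge0. \tag{12}$$

**Step 4: Proof of (c).** Let $x,y\in\mathbb R^T$. Conditionally on $\Psi$, the product $(x\cdot\Phi)(y\cdot\Phi)$ is the sum of an affine function of $\zeta$ and of

$$\delta^2\big((x\cdot\zeta)(y\cdot\zeta)-x\cdot y\big).$$

The latter is orthogonal to all affine functions of $\zeta$, and its second moment is $\delta^4(|x|^2|y|^2+(x\cdot y)^2)$. Hence $E(x\cdot\Phi)^2(y\cdot\Phi)^2\ge\delta^4|x|^2|y|^2$. Writing positive semi-definite forms $q,q'$ as sums of squares, we deduce

$$E\,q(\Phi)q'(\Phi)\ge\delta^4\operatorname{tr}q\,\operatorname{tr}q'.$$

The form $t\mapsto Y_w(at)$ has trace $\sum_{v\in T_w}\rho^{d(v,w)}a_v^2$. Therefore, by (10),

$$E\,D(a\Phi,h\Phi)\ge\delta^4\sum_{v,v'}\rho^{d(v,v')}a_v^2h_{v'}^2\ge\frac{\delta^4}2N(a,h).$$

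Together with (12), this proves (c). ∎

### 3.3 From Trees to Graphs: Proof of Theorem 1

A vector with few non-zero coordinates sees only a forest, where Proposition 2 applies. A form of finite range is insensitive to the many small coordinates of a general vector. A small multiple of $|a|^4$ absorbs the errors.

Let $\nu_j=(\Delta+1)^j$, an upper bound for the size of a ball of radius $j$. We choose the constants in the following order.

1. Put $\epsilon=\delta^4/(24\nu_{2R}^2)$, and take $\rho$, $n$ and $W$ from Proposition 2.
2. Choose an integer $L>\max\{2R,4n\}$ with $3\rho^{L-4n}\nu_{2n}^2\le\epsilon/12$.
3. Choose $\tau\in(0,1]$ with $16L\nu_L^3\sqrt\tau\le\epsilon/12$.
4. Choose an integer $g>6L/\tau^4$.

**Step 1: Random fields on subtrees.** We use the standard extension of consistent marginals along a tree (cf. [20]). For each edge $\{u,w\}$ of $G$, fix a coupling of $\Psi^u$ and $\Psi^w$ under which they coincide on $B(u)\cap B(w)$. One exists by consistency: sample the common part, then sample the two remainders from their conditional laws.

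Let $T$ be any subgraph of $G$ that is a tree. Let $(X^w)_{w\in T}$ be the Markov chain indexed by $T$ in which $X^w$ has the law of $\Psi^w$ and adjacent pairs have the chosen couplings. Its law does not depend on the starting vertex, so its restriction to a subtree is the chain of that subtree. Put

$$\Phi_v=X^v_v+\delta\zeta_v\qquad(v\in T),$$

with independent standard Gaussians $\zeta_v$.

If $\ell(\mathbf v)\le L$ in $G$, the six geodesics between the points of $\mathbf v$ are unique. Their union has at most $6L<g$ edges, so it is a tree, which we again call the hull. Computing on the hull, we obtain well-defined numbers $W(\mathbf v)$ and

$$m(\mathbf v)=E[\Phi_{v_1}\Phi_{v_2}\Phi_{v_3}\Phi_{v_4}].$$

By Hölder's inequality, $|m(\mathbf v)|\le1$.

The ball $B(w)$ is itself a tree, and it contains the hull of each of its quadruples. For $v\in B(w)$, every ball centred on the path from $v$ to $w$ contains $v$, so $X^v_v=X^w_v$. The field on $B(w)$ thus has the law of $\Phi^w$, and

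$$m(\mathbf v)=E[\Phi^w_{v_1}\Phi^w_{v_2}\Phi^w_{v_3}\Phi^w_{v_4}]\qquad\text{for }\mathbf v\in B(w)^4. \tag{13}$$

**Step 2: The moment function.** Let $I$ be the symmetric form with $I(a,a,a,a)=|a|^4$. Its coefficients lie in $[0,1]$, and

$$I(a,a,h,h)\ge\tfrac13|a|^2|h|^2,\qquad I(a,a,a,h)=|a|^2\,a\cdot h.$$

Define

$$M(\mathbf v)=\begin{cases}m(\mathbf v),&\ell(\mathbf v)\le2R,\\ W(\mathbf v)m(\mathbf v)+\epsilon I(\mathbf v),&2R<\ell(\mathbf v)\le L,\\ \epsilon I(\mathbf v),&\ell(\mathbf v)>L.\end{cases}$$

We shall prove that

$$M(a,a,h,h)\ge\epsilon/6\qquad\text{whenever }|a|=|h|=1. \tag{14}$$

It follows that $M$ defines a quartic norm. Statement (i) is then (13). Statement (ii) follows from Lemma 1, because $M(a,a,a,h)=\epsilon I(a,a,a,h)=0$ for the vectors in question.

Write $M'=M-\epsilon I=M_1+M_2$, where

$$M_1=Wm\,\mathbf 1_{\{\ell\le L\}},\qquad M_2=\big((1-W)m-\epsilon I\big)\mathbf 1_{\{\ell\le2R\}}.$$

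The coefficients of $M_2$ are at most $2\epsilon$ in absolute value. Those of $M'$ are at most $4L$ in absolute value, and vanish when $\ell>L$.

**Step 3: Reduction to sparse vectors.** Let $|a|=|h|=1$. Obtain $a'$ and $h'$ by setting to zero all coordinates of absolute value less than $\tau$. The union $\Sigma$ of their supports has at most $2/\tau^2$ points, and $\|a-a'\|_4,\ \|h-h'\|_4\le\sqrt\tau$. Hölder's inequality, on the set of quadruples of diameter at most $L$, gives

$$|M'(x_1,x_2,x_3,x_4)|\le4L\nu_L^3\prod_i\|x_i\|_4.$$

Changing one argument at a time, we find

$$|M'(a,a,h,h)-M'(a',a',h',h')|\le16L\nu_L^3\sqrt\tau\le\epsilon/12. \tag{15}$$

**Step 4: Sparse vectors.** Let $F$ consist of $\Sigma$ and all geodesics of length at most $L$ between its points. It has at most $4L/\tau^4<g$ edges, so it is a forest. Two points of $\Sigma$ are within distance $L$ in $F$ exactly when they are so in $G$, and their geodesics then agree.

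Apply Proposition 2(c) on each component of $F$, with the field of Step 1, and add the results. The right sides sum to $\frac{\delta^4}{12}N(a',h')$. On the left, the quadruples of diameter at most $L$ contribute exactly $M_1(a',a',h',h')$.

By Proposition 2(b), every other quadruple with a non-zero coefficient splits into two pairs of diameter at most $2n$, and its coefficient is at most $\rho^{L-4n}$ in absolute value. There are three ways to split, and $\sum_{d(u,v)\le2n}|x_u||y_v|\le\nu_{2n}|x||y|$ for all $x,y$. These quadruples therefore contribute at most $3\rho^{L-4n}\nu_{2n}^2\le\epsilon/12$ in absolute value. Thus

$$M_1(a',a',h',h')\ge\frac{\delta^4}{12}N(a',h')-\frac\epsilon{12}.$$

For $M_2$, use $2|a'_{v_1}a'_{v_2}h'_{v_3}h'_{v_4}|\le(a'_{v_1}h'_{v_3})^2+(a'_{v_2}h'_{v_4})^2$. This gives

$$|M_2(a',a',h',h')|\le2\epsilon\nu_{2R}^2N(a',h')=\frac{\delta^4}{12}N(a',h').$$

Hence $M'(a',a',h',h')\ge-\epsilon/12$. With (15), we conclude that

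$$M(a,a,h,h)\ge\frac\epsilon3-\frac\epsilon{12}-\frac\epsilon{12}=\frac\epsilon6.$$

This is (14), and Theorem 1 is proved. ∎

### 3.4 Gaussian Features: A Local Mercer Theorem

For Gaussian features, consistency is a condition on covariances alone.

**Corollary 1.** *(Local Mercer Theorem). For all $\Delta$, $R$ and $\lambda\in(0,1]$ there are $g$ and $L$ with the following property. Let $G$ have degrees at most $\Delta$ and girth at least $g$. Let $k$ be a symmetric function on pairs of vertices, with $k(v,v)\le1$, whose matrix on every ball of radius $R$ has all eigenvalues at least $\lambda$. Then there is a quartic norm on $\mathbb R^V$ such that*

$$\|a\|^2=\sum_{u,v}k(u,v)a_ua_v$$

*for every $a$ supported in a ball of radius $R$. Moreover $\langle e_u,e_v\rangle=k(u,v)$ for $d(u,v)\le2R$, and $\langle e_u,e_v\rangle=0$ for $d(u,v)>L$.*

*Proof.* Let $\Psi^w$ be centred Gaussian with covariance $(k-\lambda\,\mathrm{Id})/\sqrt3$ on $B(w)$, and take $\delta^2=\lambda/\sqrt3$. Then $\Phi^w$ has covariance $k/\sqrt3$, so

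$$E\Big(\sum_va_v\Phi^w_v\Big)^4=\Big(\sum_{u,v}k(u,v)a_ua_v\Big)^2.$$

Apply Theorem 1. Two vertices within distance $2R$ lie in a common ball, and on its span the s.i.p. is the inner product given by $k$. ∎

Each ball thus spans an exactly Euclidean subspace with the prescribed Gram matrix. Both applications below need only the case $R=1$.

**Corollary 2.** *For all $\Delta$ and $0<\theta<1$ there are $g$ and $L$ with the following property. Let $G$ have degrees at most $\Delta$ and girth at least $g$, and let its edges carry signs $y_{uv}$. Then there is a quartic norm on $\mathbb R^V$ in which every $e_v$ is a unit vector, every edge spans a Euclidean plane with $\langle e_u,e_v\rangle=\theta y_{uv}$, and $\|e_u-e_v\|\ge1$ whenever $d(u,v)>L$.*

*Proof.* For $d(u,v)\le2$, let $k(u,v)$ be the product of the numbers $\theta y_e$ over the edges $e$ of the geodesic from $u$ to $v$. Let $(f_v)$ be orthonormal. On the ball of radius one about $w$, $k$ is the Gram matrix of the linearly independent vectors $f_w$ and $\theta y_{wv}f_w+\sqrt{1-\theta^2}\,f_v$, $v\sim w$. Only finitely many such matrices occur, so Corollary 1 applies with $\lambda$ depending only on $\Delta$ and $\theta$. If $d(u,v)>L$, then $1=\langle e_u,e_u-e_v\rangle\le\|e_u-e_v\|$. ∎

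### 3.5 Expanders in a Quartic Space

**Theorem 2.** *There is a separable quartic Banach space $\mathcal X$ in which every sequence of finite connected graphs of bounded degree, with girth tending to infinity, embeds coarsely. In particular, $\mathcal X$ coarsely contains a sequence of expanders. Its unit sphere is not uniformly homeomorphic to any subset of a Hilbert space.*

*Proof.* For $j\ge1$, apply Corollary 2 with all signs positive and $\theta=1-4^{-j}/2$. Call the resulting constants $g(\Delta,j)$ and $L(\Delta,j)$. For each eligible graph $G$ we obtain a quartic space $\mathcal X_{G,\Delta,j}$ with unit vectors $e^j_v$. Adjacent vertices are at distance $2^{-j}$ in this space. Let $\mathcal X$ be the $\ell^4$-sum of these spaces over the countably many triples $(G,\Delta,j)$.

Consider a sequence of graphs with degrees at most $\Delta$ and girth tending to infinity. For a member $G$, put $f(v)=(e^j_v)_j$, where $j$ runs over the integers $1\le j\le|V|$ for which $g(\Delta,j)$ is at most the girth of $G$. Since $\sum_j16^{-j}<1$, this map is 1-Lipschitz.

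Fix an integer $t\ge1$. Only finitely many members have girth less than $\max_{j\le t}g(\Delta,j)$. Suppose that $d(u,v)$ exceeds their diameters, the number $t$, and $\max_{j\le t}L(\Delta,j)$. Then all the indices $1,\dots,t$ occur in $f$, and $\|f(u)-f(v)\|^4\ge t$. So the embedding is coarse. This applies in particular to the expanders of [11].

For the last statement we use the standard Poincaré argument, as in [5]. Suppose that $U$ maps the sphere into a Hilbert space, with $U$ and $U^{-1}$ uniformly continuous. Then there is $c>0$ such that points at distance at least one have images at distance at least $c$. For each $j$, take one of these expanders with girth at least $g(\Delta,j)$, so large that at least half of all pairs are at distance greater than $L(\Delta,j)$. Apply (2) to $v\mapsto U(e^j_v)$. The left side is at least $c^2/2$, while the right side tends to zero as $j\to\infty$. This is a contradiction. ∎

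**Remark:** Degree four is optimal. An odd power of a norm on a non-zero space is never a polynomial, and a norm whose square is a polynomial is Hilbertian.

### 3.6 Margins

Let a family of tasks be given, each of which labels some of the points in a common domain. We compare feature maps by the margin that they provide for all tasks at once, each task having its own hyperplane.

**Theorem 3.** *Let $\Delta\ge4$ and $0<\epsilon<1$. There are a finite set of points and a finite family of tasks, each labelling $\Delta$ points, such that:*

*i) Some map of the points into the unit sphere of a quartic space gives every task margin at least $1-\epsilon$.*

*ii) Let $1<p<\infty$ and $\frac1p+\frac1q=1$. If a map of the points into the unit ball of an $L^p$ space gives every task margin at least $\gamma\in(0,1]$, then $\gamma\le3(4/\Delta)^{1/\max(p,q)}$.*

*Proof.* There are $\Delta$-regular graphs of arbitrarily large girth [7], and passing to a double cover makes them bipartite. Take one whose girth suffices for Corollary 2 with $\theta=1-\epsilon$. Let each side have $K$ vertices. Call the vertices of one side tasks and those of the other side points.

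By the theorem of Marcus, Spielman and Srivastava [12], every $\Delta$-regular bipartite graph has a signing whose signed adjacency matrix has norm at most $2\sqrt{\Delta-1}$. Use these signs as labels, and let $\mathbf Y=(y_{uv})$ be the $K\times K$ matrix of labels, with zeros off the edges.

In the space of Corollary 2, task $u$ is separated with margin $1-\epsilon$ by the hyperplane $\langle e_u,\cdot\rangle=0$. This proves (i).

For (ii), put $s=(4/\Delta)^{1/\max(p,q)}$. The norm of $\mathbf Y$ is $\Delta$ on $\ell^1$ and on $\ell^\infty$, and at most $2\sqrt\Delta$ on $\ell^2$. By the Riesz–Thorin theorem it is at most $s\Delta$ on $\ell^p$. By Fubini's theorem, the same bound holds on $\ell^p(L^p)$.

Suppose that $y_{uv}(\phi_u(x_v)+b_u)\ge\gamma$ on all edges, with $\|x_v\|\le1$ and functionals $\|\phi_u\|\le1$. Truncating $b_u$ to $[-2,2]$ preserves these inequalities, because $\gamma\le1$. Summing over the edges and using Hölder's inequality, we get

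$$\gamma K\Delta\le sK\Delta+4K\sqrt\Delta.$$

Since $4/\sqrt\Delta\le2s$, this proves (ii). ∎

## 4 Discussion

On graphs of large girth, the fourth-order classifier can work with features that exist only locally. Its moment function is given by an explicit formula, and its training program is convex. The resulting geometry includes expanders, which no kernel and no $L^p$ feature map can accommodate. By Proposition 1, imposing Mercer's condition on pairs would exclude these moment functions.

Neither the noise nor the girth hypothesis can simply be dropped from Theorem 1. Without noise, the constant feature map would force $e_u=e_v$ along every edge, contrary to (ii). As for girth, the kernel equal to one on the diagonal and to $\theta$ elsewhere is uniformly positive definite on any graph. Without the girth hypothesis, the proof of Theorem 2 would therefore embed the super-expanders of [10, 14] in a uniformly convex space, which is impossible.

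Theorem 1 is an extension theorem and does not describe all convex moment functions. A simple general test is unlikely, since deciding convexity of a quartic form is NP-hard [2]. The girth required by our proof is also far too large for practical use, and several questions remain. How slowly can $g$ grow with $R$ and $1/\delta$? Does exact gluing hold for $L^p$ features of every even order $p\ge6$? Which local geometries besides trees, such as hyperbolic spaces or cube complexes, carry a convex window?
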